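# How One Initialization Can Serve Many Fine-Tuning Rules, and When It Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Chua, Lei and Lee (2021) showed that the minimizer of a "frozen representation" objective can be useless as a starting point for fine-tuning. We determine how far this separation can be strengthened for linear representations. It cannot be extended to all approximate minimizers. At every width, some representation is within a factor $1+\eta$ of optimal for the frozen objective and within $1+1/\eta$ of optimal for a given quadratic fine-tuning objective. We show that this trade-off is exact, and derive matching bounds on the target risk. For $N$ fine-tuning rules, the best factor that one representation can guarantee is exactly $1/\sin^2(\pi/2N)$. For continuous families we prove a dichotomy. If fine-tuning has one penalty parameter, a single representation is within an absolute constant of optimal for all its values. If $m\ge2$ groups of weights have separate parameters in $[1,\kappa]$, the best factor is $\Theta_m((\log\kappa)^{2m})$. This lower bound is topological and applies to every meta-learner. None of these factors depends on the width, the dimension or the number of tasks.

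## 1 Introduction

A representation is usually trained once and then adapted in several ways. One user retrains only the last layer, another fine-tunes lightly, and a third has enough data to move every weight far. It is therefore important to know how much source training must anticipate the adaptation that follows it.

Chua et al. (2021) showed that anticipating it can matter greatly. They study tasks that approximately share a $k$-dimensional representation of $\mathbb R^d$, and compare two methods. AdaptRep allows task-specific fine-tuning during source training, while FrozenRep does not. In their hard case, the output of FrozenRep leaves a worst-case risk of $\Omega(d/n)$ with $n$ target samples, whereas their bound for AdaptRep is $O(1/\sqrt n)$ when $n\asymp d$.

That result concerns the exact minimizer of one objective. It leaves open a stronger possibility: that every good frozen representation is a bad initialization, or more generally that different fine-tuning rules need different representations. We settle this for linear representations and quadratic fine-tuning objectives. Define the *price* of a family of objectives to be the smallest factor within which one representation approximates all their optima, with no increase in width.

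The paper is organized as follows.

- In Section 2, we define the objectives and the price.

- In Section 3, we find the exact trade-off between the frozen objective and one fine-tuning objective. Under the task assumptions of Chua et al., some $(1+\eta)$-approximate minimizer of the frozen objective can be fine-tuned to risk
$$O\left(\frac{\sigma^2k}{n}+\sigma\delta_0\sqrt{\frac{k\operatorname{tr}\Sigma}{\eta n}}\right).$$
Here $\sigma$ is the noise level, $\Sigma$ the input covariance, and $\delta_0$ the size of the task-specific deviations. We give a hard case in which ridge fine-tuning from every such approximate minimizer has risk of this order.

- In Section 4, we show that the worst-case price of $N$ objectives is $1/\sin^2(\pi/2N)$.

- In Section 5, we study continuous families. The whole regularization path has constant price, which yields one initialization that is near-optimal at every target sample size. With $m\ge2$ separate penalties, the worst-case price is $\Theta_m((\log\kappa)^{2m})$. No fixed number of extra features keeps it bounded for all $m$.

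### 1.1 Related Work

Frozen representations were analyzed by Du et al. (2021) and Tripuraneni et al. (2021). For approximately shared representations, Duan and Wang (2023) and Tian et al. (2025) improved on the estimation rates of Chua et al. (2021). Sun et al. (2021) and Li et al. (2024) characterize the best linear representation for a given downstream problem. Empirically, models with nearly equal pretraining loss can fine-tune very differently (Liu et al., 2023; Yang and Park, 2026). We know of no earlier bounds on the price of serving several fine-tuning rules at a fixed width.

Mathematically, we approximate one matrix in several weighted norms using one column space. This differs from multi-criteria PCA (Tantipongpipat et al., 2019; Fries et al., 2026), which approximates several matrices in one norm. The closest guarantee comes from the randomized SVD (Halko et al., 2011). A Gaussian sketch does not depend on the norm, and is accurate in expectation for each fixed norm, but that bound needs extra columns. We use no extra columns and cover all the norms simultaneously. Our use of Lemma E.1 follows their deterministic error analysis.

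Several other ideas are borrowed. Lemma B.1 extends the equal-width case of Fejes Tóth's zone conjecture, proved by Jiang and Polyanskii (2017), from lines to subspaces. Its proof adapts the product-maximization argument of Ortega-Moreno (2021), Zhao (2022) and Glazyrin et al. (2023). Noethen (2019) studied the corresponding question of common complements, with angle bounds that deteriorate as $k$ grows. Interpolating between two subspaces along their principal angles is classical; Peregudin (2026) uses it for determinant objectives. The choice of scales in Appendix C is the standard discretization of a quasi-concave function from interpolation theory (Brudnyi and Krugljak, 1991).

## 2 General Setting

### 2.1 Notation

We use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projector onto the column space of $M$ is $P_M$, and $P_M^\perp=I-P_M$. A *frame* is a $T\times k$ matrix with orthonormal columns. Constants hidden by $\lesssim$ and $\asymp$ are absolute unless a subscript shows a dependence.

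### 2.2 Problem Setting

An *instance* consists of an input covariance $\Sigma\succ0$ and regression tasks $\theta_1,\dots,\theta_T\in\mathbb R^d$, with $T\ge k$. Let $\Theta=T^{-1/2}[\theta_1,\dots,\theta_T]$. As in the hard case of Chua et al., source data are unlimited, so the meta-learner knows $\Sigma$ and $\Theta$.

A representation of *width* $k$ is a matrix $B\in\mathbb R^{d\times k}$. For $A\succeq0$, define
$$\mathcal L_A(B)=\min_W\|A^{1/2}(\Theta-BW)\|_F^2,\qquad \mathcal L_A^*=\min_{B\in\mathbb R^{d\times k}}\mathcal L_A(B).$$
These depend on the tasks only through $\Theta\Theta^\top$, so they also cover any task distribution with finite second moments.

The matrix $A$ describes how the representation will be used. FrozenRep minimizes $\mathcal L_\Sigma$. If the predictor $Bw$ may be changed by $S^{1/2}v$ at cost $\|v\|^2$, where $S\succeq0$, the objective is $\mathcal L_{A(S)}$, because
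$$\min_v\ \|\Sigma^{1/2}(r-S^{1/2}v)\|^2+\|v\|^2=r^\top A(S)r,\qquad A(S):=(\Sigma^{-1}+S)^{-1}.$$
Taking $S=sI$ gives a proximal objective of the kind used by Rajeswaran et al. (2019) and Zhou et al. (2019), of which AdaptRep is a constrained version. Since $sA(sI)\to I$ as $s\to\infty$, this path ends at $\mathcal L_I(B)$, the mean squared distance that fine-tuning must travel. Fine-tuning the predictor by $J$ gradient steps of size $\alpha$ also fits the definition, with $A=\Sigma(I-\alpha\Sigma)^{2J}$.

**Definition.** The *price* of a family $\mathcal A$ on an instance is the infimum of all $\alpha\ge1$ such that some $B\in\mathbb R^{d\times k}$ satisfies $\mathcal L_A(B)\le\alpha\mathcal L_A^*$ for every $A\in\mathcal A$.

By the Eckart–Young theorem,
$$\mathcal L_A^*=\min_{\text{frames }U}\|A^{1/2}\Theta P_U^\perp\|_F^2. \tag{1}$$
We call a minimizer an *$A$-optimal frame*. The top $k$ right singular vectors of $A^{1/2}\Theta$ form one.

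## 3 Approximate Minimizers of FrozenRep

### 3.1 Statistical Assumptions

The following assumptions are needed only for statements about target risk. Fix $\delta_0,\sigma>0$.

**Assumption 1 (Approximately shared representation).** We have $\theta_t=B^*w_t+\delta_t$, where $B^*\in\mathbb R^{d\times k}$, $\|w_t\|\le1$, $\|\delta_t\|\le\delta_0$, and $\frac1T\sum_tw_tw_t^\top\succeq K^{-1}I$. A *target* is any $\theta^*=B^*w+\delta$ with $\|w\|\le1$ and $\|\delta\|\le\delta_0$.

Necessarily $K\ge k$. The diversity condition of Chua et al. is $K=O(k)$.

**Assumption 2 (Target data).** We observe $y\sim N(X\theta^*,\sigma^2I_n)$, where $\hat\Sigma=X^\top X/n$ satisfies $\frac12\Sigma\preceq\hat\Sigma\preceq2\Sigma$.

For sub-Gaussian inputs, the condition on $X$ holds with high probability once $n\gtrsim d$. The *risk* of $\hat\theta$ is $\mathbb E\|\Sigma^{1/2}(\hat\theta-\theta^*)\|^2$, with $X$ held fixed.

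### 3.2 Training Procedure

**(Source training)** Call two frames $U,U'$ *aligned* if $U^\top U'$ is symmetric positive semidefinite. By the polar decomposition, $U'$ can always be aligned with $U$ by multiplying it on the right by an orthogonal matrix. This does not change its span. Given $A,A'\succeq0$, take aligned frames $U,U'$ that are optimal for $A,A'$ respectively, and set
$$B_\eta=\Theta(U+\sqrt\eta\,U').$$

**(Target training)** *Ridge fine-tuning* from $B$ with parameter $s\ge0$ returns $\hat\theta_{B,s}=B\hat w+\hat\delta$, where $(\hat w,\hat\delta)$ minimizes
$$\frac1n\|y-X(Bw+\delta)\|^2+\frac1s\|\delta\|^2. \tag{2}$$
When $s=0$, we fix $\delta=0$.

### 3.3 Performance Bound

**Theorem 1.** For every instance, all $A,A'\succeq0$ and all $\eta>0$,
$$\mathcal L_A(B_\eta)\le(1+\eta)\mathcal L_A^*\qquad\text{and}\qquad\mathcal L_{A'}(B_\eta)\le(1+1/\eta)\mathcal L_{A'}^*.$$

**Theorem 2.** Suppose that Assumptions 1 and 2 hold. Let $\eta\in(0,1]$, and form $B_\eta$ from $(A,A')=(\Sigma,I)$. Then every target lies within distance $4\delta_0\sqrt{K/\eta}$ of the column space of $B_\eta$. There is an $s$ such that, for every target, $\hat\theta_{B_\eta,s}$ has risk at most
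$$\frac{2\sigma^2k}{n}+24\,\sigma\delta_0\sqrt{\frac{K\operatorname{tr}\Sigma}{\eta n}}.$$

In the hard case of Chua et al., $K$, $\delta_0$ and $\operatorname{tr}\Sigma$ are constants. Hence a representation whose frozen loss is within one percent of optimal already achieves their $O(1/\sqrt n)$ rate for AdaptRep.

### 3.4 A Hard Case for Every Approximate Minimizer

Neither bound can be improved.

**Theorem 3.** Let $k\ge1$.

(a) For every $\epsilon>0$, there is an instance on which every $B$ of width $k$ satisfies
$$\frac{\mathcal L_\Sigma^*}{\mathcal L_\Sigma(B)}+\frac{\mathcal L_I^*}{\mathcal L_I(B)}\le1+\epsilon.$$

(b) Let $\eta\in(0,1]$ and $n\ge d\ge\max\{k+1,1/\eta\}$. There is an instance satisfying Assumption 1 with $K=k$ that has the following property. For every $B$ of width $k$ with $\mathcal L_\Sigma(B)\le(1+\eta)\mathcal L_\Sigma^*$, there is a target on which, under Assumption 2 and for every $s\ge0$, the risk of $\hat\theta_{B,s}$ is at least
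$$\frac{\sigma^2d}{120\,n}\ \asymp\ \frac{\sigma^2k}{n}+\sigma\delta_0\sqrt{\frac{k\operatorname{tr}\Sigma}{\eta n}}.$$

The reciprocals of $1+\eta$ and $1+1/\eta$ sum to one, so part (a) matches Theorem 1 exactly. On the instance in part (b), fine-tuning from $B^*$ has risk $O(\sigma^2(k+d\sqrt{\eta/k})/n)$. Thus a separation of order $\sqrt{k/\eta}$ survives for large $d$.

Part (b) has to specify the fine-tuning method. An approximate minimizer can encode $B^*$ in its low-order digits, and an unrestricted algorithm could read it back. Theorems 1–3 are proved in Appendix A.

## 4 Finitely Many Fine-Tuning Rules

We now allow any finite list of objectives, with no relation assumed between them.

**Theorem 4.** Let $k,N\ge1$.

(a) On every instance, any $A_1,\dots,A_N\succeq0$ have price at most $1/\sin^2(\pi/2N)\le N^2$.

(b) There are instances and matrices $S_1,\dots,S_N\succeq0$ for which the price of $A(S_1),\dots,A(S_N)$ is arbitrarily close to $1/\sin^2(\pi/2N)$.

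The worst-case price is therefore $2$ for two rules, $4$ for three, and asymptotically $4N^2/\pi^2$. The representation in part (a) is $\Theta V$, where the frame $V$ maximizes $\prod_i|\det(U_i^\top V)|$ and $U_i$ is $A_i$-optimal. The proof is in Appendix B.

## 5 Case Studies

Theorem 4 gives no bound for an infinite family. We examine two such families and find opposite answers.

### 5.1 One Penalty

The appropriate $s$ in (2) depends on the target sample size, which is rarely known during source training. The next result shows that it need not be known.

**Theorem 5.** For every instance, every $S\succ0$ and every $\eta\in(0,1]$, there is a $B$ of width $k$ with $\mathcal L_\Sigma(B)\le(1+\eta)\mathcal L_\Sigma^*$ and
$$\mathcal L_{A(sS)}(B)\le\frac{2000}{\eta}\,\mathcal L^*_{A(sS)}\qquad\text{for all }s\ge0.$$

We have not optimized the constant. Letting $s\to\infty$ and applying Theorem 3(a) shows that the factor cannot be reduced below $1+1/\eta$.

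The construction follows the optimal frames along the path, aligning each with its predecessor. Each coordinate of the representation is then encoded in the frame for the scale at which that coordinate matters most.

Theorem 5 also compares actual risks, instance by instance. Let $\tilde\theta_{B,s}$ be the following variant of (2), in the manner of Speckman (1988). For each head $w$, minimize (2) over $\delta$. Then select the head whose fine-tuned predictor has the smallest unpenalized training error.

**Corollary 6.** For every instance, there is a $B$ of width $k$ with the following property. Draw $\theta^*$ uniformly from $\theta_1,\dots,\theta_T$, and suppose that Assumption 2 holds with $\hat\Sigma=\Sigma$. Then for all $n,\sigma,s$ and all $B'\in\mathbb R^{d\times k}$ of rank $k$, the average risk of $\tilde\theta_{B,s}$ is at most $4000$ times that of $\hat\theta_{B',s}$.

The competitor $B'$ may depend on $n$, $\sigma$ and $s$, while $B$ does not. Both results are proved in Appendix C.

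### 5.2 Several Penalties: A Hard Case for Every Meta-Learner

Now partition the coordinates into $m$ groups, with coordinate projectors $\Pi_1,\dots,\Pi_m$, and give each group its own penalty:
$$\mathcal A_\kappa=\Big\{A\Big(\sum_{g=1}^m s_g\Pi_g\Big):s\in[1,\kappa]^m\Big\}.$$

**Theorem 7.** Let $m\ge2$, $k\ge1$ and $\kappa\ge2$.

(a) The supremum of the price of $\mathcal A_\kappa$, over all instances and partitions, is $\asymp_m(\log\kappa)^{2m}$.

(b) Let $p\ge0$ be an integer with $2(p+1)\le m$, and let $\kappa$ be sufficiently large in terms of $m$. There are an instance and a partition such that every $B$ of width $k+p$ satisfies
$$\mathcal L_A(B)\gtrsim_m(\log\kappa)^2\,\mathcal L_A^*>0$$
for some $A\in\mathcal A_\kappa$. Here $\mathcal L_A^*$ is still the optimum at width $k$.

To see why a second penalty matters, take $k=1$. With two parameters, the penalties can travel around a loop. We arrange for the dominant combination of tasks to rotate by half a turn along this loop. Its correlation with any fixed feature then changes sign, so it vanishes at some setting of the penalties. At that setting the feature misses the dominant signal entirely. A longer loop allows slower rotation and a larger gap, and a space-filling loop gives the sharp exponent. The proof is in Appendix D.

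## 6 Conclusion

In linear models, the failure of FrozenRep found by Chua et al. depends on minimizing the frozen objective very accurately. A constant-factor relaxation leaves room for a representation that is near-optimal for every strength of ridge fine-tuning. An unbounded conflict does appear once two penalties can be set independently, and then no source objective can avoid it.

Our results assume linear representations, quadratic objectives and unlimited source data. Beyond relaxing these assumptions, it remains to find the best constant in Theorem 5, and the least extra width that makes the price of $\mathcal A_\kappa$ bounded.

## A Proofs for Section 3

The proofs use three elementary lemmas, which are collected in Appendix E.

### A.1 Source Guarantees

**Proof of Theorem 1.** Let $\beta=\sqrt\eta$, $G=U^\top U'$ and $V=U+\beta U'$. The symmetric matrix $H=(I+\beta G)^{-1}$ has norm at most $1$. By Lemma E.2(i), every row $x$ of $A^{1/2}\Theta$ satisfies
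$$\|U^\top x-HV^\top x\|\le\beta\|P_U^\perp x\|.$$
Lemma E.1 and (1) then give $\mathcal L_A(\Theta V)\le(1+\beta^2)\mathcal L_A^*$.

For $A'$, repeat the argument with the frame $U'$, Lemma E.2(ii), and $H=(G+\beta I)^{-1}$, which has norm at most $1/\beta$. ∎

### A.2 Target Guarantees

We first compute the risk of ridge fine-tuning. Let
$$\tau=\sigma^2/n,\qquad\mu=\hat\Sigma^{1/2}\theta^*,\qquad D=(I+s\hat\Sigma)^{-1},\qquad z=\hat\Sigma^{-1/2}X^\top y/n\sim N(\mu,\tau I).$$
Up to an additive constant, the training error of $\theta$ is $\|z-\hat\Sigma^{1/2}\theta\|^2$. For fixed $w$, minimizing (2) over $\delta$ leaves the residual $D(z-\hat\Sigma^{1/2}Bw)$ and the value $\|D^{1/2}(z-\hat\Sigma^{1/2}Bw)\|^2$. Minimizing over $w$ then leaves the residual $Rz$, where
$$R=D^{1/2}P^\perp_{D^{1/2}\hat\Sigma^{1/2}B}D^{1/2}.$$
Therefore
$$\mathbb E\|\hat\Sigma^{1/2}(\hat\theta_{B,s}-\theta^*)\|^2=\|R\mu\|^2+\tau\|I-R\|_F^2. \tag{3}$$
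By Assumption 2, the risk is within a factor $2$ of (3). We also have $0\preceq R\preceq D\preceq I$, $\operatorname{rank}(D-R)\le k$, and
$$\mu^\top R\mu=\min_w\|(\hat\Sigma^{-1}+sI)^{-1/2}(\theta^*-Bw)\|^2. \tag{4}$$

Suppose that $\|P_B^\perp\theta^*\|\le r$. Then $\|R\mu\|^2\le\mu^\top R\mu\le r^2/s$, and
$$\|I-R\|_F^2\le\operatorname{tr}(I-R)\le k+2s\operatorname{tr}\Sigma.$$
With $s=r/\sqrt{2\tau\operatorname{tr}\Sigma}$, the risk is at most
$$2\tau k+6r\sqrt{\tau\operatorname{tr}\Sigma}. \tag{5}$$

**Proof of Theorem 2.** Write $\Theta=B^*W+E$, where $WW^\top\succeq K^{-1}I$ and $\|E\|_F\le\delta_0$. Then $\mathcal L_I^*\le\delta_0^2$, so Theorem 1 gives $\|P_{B_\eta}^\perp\Theta\|_F\le\delta_0\sqrt{2/\eta}$.

Given a target $\theta^*=B^*w+\delta$, choose $c$ with $Wc=w$ and $\|c\|\le\sqrt K$. Since $\theta^*=\Theta c-Ec+\delta$,
$$\|P_{B_\eta}^\perp\theta^*\|\le\delta_0\big(\sqrt{2K/\eta}+\sqrt K+1\big)\le4\delta_0\sqrt{K/\eta}.$$
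Now apply (5). ∎

### A.3 Proof of Theorem 3

**(a)** Let $d=T=k+1$ and $h\ge\max\{1,2/\epsilon\}$. Take
$$\Theta=\operatorname{diag}(\sqrt h,1,\sqrt h,\dots,\sqrt h),\qquad\Sigma^{-1}=\operatorname{diag}(h^2,1,\dots,1).$$
The column spaces $e_1^\perp$ and $e_2^\perp$ show that $\mathcal L_\Sigma^*\le1/h$ and $\mathcal L_I^*\le1$.

Given $B$, choose $\nu$ such that $B^\top\nu=0$ and $\xi=\Theta^\top\nu$ is a unit vector. By Lemma E.3,
$$\frac1{\mathcal L_\Sigma(B)}\le\nu^\top\Sigma^{-1}\nu\le h\xi_1^2+1,\qquad\frac1{\mathcal L_I(B)}\le\|\nu\|^2\le\xi_2^2+\frac1h.$$
The two ratios therefore sum to at most $1+2/h$.

**(b)** Set $a^2=d\tau$, $\Lambda=3a^2/(k\delta_0^2)$ and $\lambda=\eta\Lambda/2$. Let $\Sigma$ be diagonal, with $\Lambda$ in position $k+1$ and $\lambda$ elsewhere. Let $B^*=a\lambda^{-1/2}[e_1,\dots,e_k]$, and take the $2k$ tasks $B^*e_j\pm\delta_0e_{k+1}$. Assumption 1 holds with $K=k$.

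Since $d\ge1/\eta$, we have $d\lambda\le\operatorname{tr}\Sigma\le3d\lambda$. It follows that
$$d\tau\le\delta_0\sqrt{k\tau\operatorname{tr}\Sigma/\eta}\le3d\tau.$$
This proves the equivalence of rates in the statement. Together with (5) for $r=\delta_0$, it also proves the bound for $B^*$ given after the theorem.

Given $B$, choose $\nu\in\operatorname{span}(e_1,\dots,e_{k+1})$ such that $B^\top\nu=0$ and $\xi=\Sigma^{-1/2}\nu$ is a unit vector. Lemma E.3 gives
$$\mathcal L_\Sigma(B)\ge\|\Theta^\top\nu\|^2=\frac{a^2}{k}\,(1+2\xi_{k+1}^2).$$
The representation $[e_2,\dots,e_{k+1}]$ shows that $\mathcal L_\Sigma^*\le a^2/k$. Hence $\xi_{k+1}^2\le\eta/2$, and so $\|\nu\|^2\le\lambda+\eta\Lambda/2=2\lambda$.

Choose the target $\theta^*=B^*w$, where $w$ is the unit vector in the direction of $(\xi_1,\dots,\xi_k)$. Then $(\nu^\top\theta^*)^2\ge a^2/2$ and $\|\mu\|^2\le2a^2$. Moreover, $\nu^\top(\hat\Sigma^{-1}+sI)\nu\le2+2s\lambda$. By (4) and Lemma E.3,
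$$\|R\mu\|^2\ge\frac{(\mu^\top R\mu)^2}{\|\mu\|^2}\ge\frac{a^2}{32(1+s\lambda)^2}.$$
If $s\lambda\le1/3$, this is at least $d\tau/60$. Otherwise, $\hat\Sigma\succeq\lambda I/2$ gives $I-R\succeq I-D\succeq I/7$, so the second term of (3) is at least $d\tau/49$. In both cases the risk is at least $d\tau/120$. ∎

## B Proof of Theorem 4

We use the Bernstein–Szegő inequality (Borwein and Erdélyi, 1995, Section 5.1). It states that a real trigonometric polynomial $\varphi$ of degree at most $N$ with $|\varphi|\le1$ satisfies $(\varphi')^2+N^2\varphi^2\le N^2$. Consequently $\arcsin(c\varphi)$ is $N$-Lipschitz for every $c\in(0,1)$, and hence so is $\arcsin\varphi$.

**Lemma B.1.** For any frames $U_1,\dots,U_N$, there is a frame $V$ with $\sigma_{\min}(U_i^\top V)\ge\sin(\pi/2N)$ for every $i$.

*Proof.* Let $\Phi(V)=\prod_i\det(U_i^\top V)$, and choose a frame $V$ that maximizes $|\Phi|$. The polynomial $\Phi$ is a product of nonzero polynomials, so it is nonzero at some matrix. Orthonormalizing that matrix shows that the maximum is positive.

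Fix $i$ and write $\sigma_{\min}(U_i^\top V)=\sin\phi$ with $\phi\in(0,\pi/2]$. We may assume that $\phi<\pi/2$. After multiplying $V$ on the right by an orthogonal matrix, its first column $v$ satisfies $V^\top P_{U_i}v=\sin^2\phi\,e_1$.

The vector $v'=P_{U_i}^\perp v/\cos\phi$ has unit norm, and $V^\top v'=\cos\phi\,e_1$. Thus $v'=\cos\phi\,v+\sin\phi\,u$ for a unit vector $u$ orthogonal to all columns of $V$.

Let $V(t)$ be the frame obtained from $V$ by replacing $v$ with $\cos t\,v+\sin t\,u$. Determinants are linear in the first column, so $\varphi(t)=\Phi(V(t))/\Phi(V)$ is a trigonometric polynomial of degree at most $N$. We have $|\varphi|\le1$ and $\varphi(0)=1$. Also $\varphi(\phi)=0$, because $U_i^\top v'=0$. The Lipschitz bound gives $\pi/2\le N\phi$. ∎

**Proof of Theorem 4(a).** Apply the lemma to $A_i$-optimal frames $U_i$, and let $B=\Theta V$. Fix $i$, and set $H=(U_i^\top V)^{-1}$ and $Z=VH-U_i$. Then $U_i^\top Z=0$, so $Z=P_{U_i}^\perp Z$ and $Z^\top Z=H^\top H-I$. By Lemma E.1,
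$$\mathcal L_{A_i}(B)\le\mathcal L_{A_i}^*+\|A_i^{1/2}\Theta P_{U_i}^\perp Z\|_F^2\le\|H\|^2\mathcal L_{A_i}^*\le\frac{\mathcal L_{A_i}^*}{\sin^2(\pi/2N)}.\qquad∎$$

**Proof of Theorem 4(b).** Let $\Sigma=\Theta=I_{k+1}$ and $S_i=sv_iv_i^\top$, where $v_i=\cos(\pi i/N)e_1+\sin(\pi i/N)e_2$. The column space $v_i^\perp$ shows that $\mathcal L^*_{A(S_i)}\le1/(1+s)$.

Given $B$, take a unit vector $\nu$ with $B^\top\nu=0$. The lines spanned by the $v_i$ are equally spaced in a plane, so $|v_i^\top\nu|\le\sin(\pi/2N)$ for some $i$. Lemma E.3 gives
$$\frac{\mathcal L_{A(S_i)}(B)}{\mathcal L^*_{A(S_i)}}\ge\frac{1+s}{1+s\sin^2(\pi/2N)}.$$
Let $s\to\infty$. ∎

## C Proofs for Section 5.1

Write $\Sigma^{1/2}S\Sigma^{1/2}=O\operatorname{diag}(\lambda_j)O^\top$, with $O$ orthogonal and all $\lambda_j>0$. After the change of coordinates $\theta\mapsto O^\top\Sigma^{1/2}\theta$, the matrix $A(sS)$ becomes diagonal with entries $1/(1+s\lambda_j)$. Let $x_j\in\mathbb R^T$ be the rows of $\Theta$ in these coordinates. Define
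$$a_s(j)=\min\{1,1/(s\lambda_j)\},\qquad F_s=\mathcal L_{\operatorname{diag}(a_s)},\qquad f(s)=\min_BF_s(B).$$
Then $F_0=\mathcal L_\Sigma$ and $F_s/2\le\mathcal L_{A(sS)}\le F_s$. To prove Theorem 5, it suffices to find $B$ with
$$F_0(B)\le(1+\eta)f(0)\qquad\text{and}\qquad F_s(B)\le1000f(s)/\eta\quad\text{for all }s.$$
If $f(0)=0$, then $\operatorname{rank}\Theta\le k$ and the claim is immediate. We assume that $f(0)>0$.

### C.1 Choosing the Scales

For each $B$, the function $F_s(B)$ is nonincreasing in $s$ and constant near $0$. The function $sF_s(B)$ is nondecreasing, and constant for $s\ge1/\min_j\lambda_j$. The same statements hold for $f$. In particular, $f$ is positive, continuous and tends to $0$.

Let $\beta=\sqrt\eta/7$, and choose $s_1$ so that $f_1:=f(s_1)=\beta^2f(0)$. Given $s_l$ and $f_l=f(s_l)$, let $s_{l+1}$ be the least $s$ such that
$$f(s)\le f_l/4\qquad\text{and}\qquad sf(s)\ge4s_lf_l.$$
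By continuity, one of these inequalities is an equality at $s_{l+1}$.

Since $sf(s)$ is bounded, at some step no such $s$ exists. At that step, $sf(s)<4s_lf_l$ for all $s$. We then put
$$L=l+1,\qquad s_L=\max\{16s_l,\,1/\min_j\lambda_j\},\qquad f_L=4s_lf_l/s_L,$$
and stop. We obtain $s_1<\dots<s_L$ with $f(s_l)\le f_l$ for all $l$, and
$$f_{l+1}\le f_l/4,\qquad s_{l+1}f_{l+1}\ge4s_lf_l\qquad(1\le l<L). \tag{6}$$

### C.2 Aligning the Frames

Let $U_0$ be an optimal frame for $F_0$. For $1\le l\le L$, let $U_l$ be an optimal frame for $F_{s_l}$, aligned with $U_{l-1}$. Put $r_l(j)=\|P_{U_l}^\perp x_j\|$. For $1\le l\le L$, also put
$$\omega_l(j)=\sqrt{a_{s_l}(j)/f_l},\qquad\rho_l(j)=\omega_l(j)r_l(j),$$
and let $\rho_l=0$ for other $l$. By (1), each vector $\rho_l$ has norm at most $1$.

Fix $j$, and let $l_j\in\{1,\dots,L\}$ maximize $\omega_l(j)$. By (6), the step from $l$ to $l+1$ multiplies $\omega_l(j)$ by at least $2$ if $s_{l+1}\lambda_j\le1$, and by at most $1/2$ if $s_l\lambda_j\ge1$. At most one step is of neither kind, and such a step has $l_j$ as an endpoint.

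Now walk from any $i\ge1$ to $l_j$. The weight at least doubles at every step except possibly the last, where it does not decrease. So both endpoints of step number $h=0,1,\dots$ have weight at least $2^h\omega_i(j)$. Applying Lemma E.2(iii) to each step gives
$$\omega_i(j)\,\|(U_i-U_{l_j})^\top x_j\|\le\sum_{\pm}\sum_{h\ge0}2^{-h}\big(\rho_{i\pm h}(j)+\rho_{i\pm(h+1)}(j)\big).$$
For $i=1$, only the plus sign is needed. By the triangle inequality,
$$\Big(\sum_j\omega_i(j)^2\|(U_i-U_{l_j})^\top x_j\|^2\Big)^{1/2}\le\begin{cases}4,&i=1,\\8,&i>1.\end{cases} \tag{7}$$

### C.3 Deducing Theorem 5

Let $G=U_0^\top U_1$, $V=U_0+\beta U_1$ and $J=\{j:s_1\lambda_j\ge1\}$. Define the rows of $B$ by
$$b_j=\begin{cases}V^\top x_j,&j\in J,\\(G+\beta I)U_{l_j}^\top x_j,&j\notin J.\end{cases}$$

**The selected scales.** Fix $i\ge1$ and let $H=(G+\beta I)^{-1}$. For $j\notin J$, we have $Hb_j=U_{l_j}^\top x_j$. For $j\in J$, we have $l_j=1$ and $\omega_i(j)\le\omega_1(j)$, and Lemma E.2(ii) gives $\|Hb_j-U_1^\top x_j\|\le r_1(j)/\beta$. Lemma E.1 with the frame $U_i$, together with (7), yields
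$$F_{s_i}(B)\le\big(1+(8+1/\beta)^2\big)f_i\le Cf_i,\qquad C:=226/\eta.$$

**The frozen objective.** Now let $H=(I+\beta G)^{-1}$. By Lemma E.2(i),
$$\|U_0^\top x_j-Hb_j\|\le\beta r_0(j)+\|V^\top x_j-b_j\|.$$
The last term vanishes for $j\in J$. For $j\notin J$, Lemma E.2(ii) bounds it by
$$r_1(j)+(1+\beta)\|(U_1-U_{l_j})^\top x_j\|.$$
For these $j$ we also have $\omega_1(j)=f_1^{-1/2}$. Hence, by (7),
$$\|\Theta U_0-BH\|_F\le\beta\sqrt{f(0)}+(5+4\beta)\sqrt{f_1}\le7\beta\sqrt{f(0)}.$$
Lemma E.1 gives $F_0(B)\le(1+\eta)f(0)$.

**All remaining scales.** For $s\le s_1$,
$$F_s(B)\le2f(0)=98f_1/\eta\le98f(s)/\eta.$$
Next let $s\in[s_l,s_{l+1}]$. If $s_{l+1}f_{l+1}=4s_lf_l$, then
$$sF_s(B)\le s_{l+1}F_{s_{l+1}}(B)\le4Cs_lf(s_l)\le4Csf(s).$$
This case includes $l=L-1$. There the same chain also holds for $s>s_L$, since $sF_s(B)$ is then constant. In the other case $f(s_{l+1})=f_l/4$, so
$$F_s(B)\le F_{s_l}(B)\le4Cf(s_{l+1})\le4Cf(s).$$
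Since $4C\le1000/\eta$, the proof is complete. ∎

### C.4 Proof of Corollary 6

Take $B$ from Theorem 5 with $S=\Sigma$ and $\eta=1$. We return to the original coordinates and the notation of Appendix A.2. Put $A=\Sigma D^2$. Since $A\preceq A(s^2\Sigma)\preceq2A$, we have $\mathcal L_A(B)\le4000\,\mathcal L_A^*$.

The estimator $\tilde\theta_{B,s}$ chooses $w$ to minimize $\|D(z-\Sigma^{1/2}Bw)\|$. Its residual is therefore $P^\perp Dz$, where $P=P_{D\Sigma^{1/2}B}$. As in (3), its average risk is
$$\|P^\perp D\Sigma^{1/2}\Theta\|_F^2+\tau\|I-D+PD\|_F^2\le\mathcal L_A(B)+2\tau\big(\|I-D\|_F^2+k\big).$$

Let $R'$ be the matrix $R$ associated with $B'$. The average risk of $\hat\theta_{B',s}$ is
$$\|R'\Sigma^{1/2}\Theta\|_F^2+\tau\|I-R'\|_F^2.$$
Since $\operatorname{rank}(D-R')\le k$, the first term is at least $\mathcal L_A^*$ by the Eckart–Young theorem. We also have $I-R'\succeq I-D\succeq0$, and $R'$ has a $k$-dimensional kernel. So the second term is at least $\tau\max\{\|I-D\|_F^2,k\}$. Comparing term by term proves the claim. ∎

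## D Proof of Theorem 7

Throughout this appendix, $c_m$ and $C_m$ denote positive constants that depend only on $m$. Set
$$\gamma=(m+1)(2m+1)\ln2,\qquad\ell=\gamma^{-1}\ln\kappa.$$

### D.1 The Upper Bound

Apply Theorem 4(a) to the $N=(1+\lfloor\log_2\kappa\rfloor)^m$ points of $[1,\kappa]^m$ whose coordinates are powers of two. Every $s\in[1,\kappa]^m$ satisfies $s'\le s\le2s'$ coordinatewise for one such point $s'$. The corresponding matrices satisfy $A'/2\preceq A\preceq A'$. Hence the price is at most $2N^2$.

### D.2 Constructing the Hard Instance

Let $\mathbb S$ be the unit sphere of $\mathbb R^{p+2}$. The Borsuk–Ulam theorem states that every continuous odd map from $\mathbb S$ to $\mathbb R^{p+1}$ has a zero.

**Lemma D.1.** Let $y:\mathbb S\to[0,\ell]^m$ be continuous, with $y(-u)=y(u)$ and
$$\|P_u^\perp u'\|\le\epsilon\,2^{m\|y(u)-y(u')\|_\infty}\qquad\text{for all }u,u'\in\mathbb S. \tag{8}$$
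If $\epsilon>0$ is sufficiently small in terms of $m$, there are an instance and a partition such that every $B$ of width $k+p$ satisfies $\mathcal L_A(B)\gtrsim_m\epsilon^{-2}\mathcal L_A^*>0$ for some $A\in\mathcal A_\kappa$.

*Proof.* **The main coordinates.** For $z\in\mathbb R^m$, write $\bar z=\sum_gz_g/(m+1)$. Let $\mathcal Q$ be a maximal subset of $y(\mathbb S)$ whose points are at pairwise $\ell_\infty$ distance at least $1$. For each $q\in\mathcal Q$, choose $u_q$ with $y(u_q)=q$, and let $v_q=(e^{-\gamma q_g/2})_{g\le m}$.

For each $q$, create a block of $m$ input coordinates, one in each group. The covariance is block diagonal, with blocks $v_qv_q^\top+\zeta I$ for a small $\zeta>0$ to be fixed below. Let $\Theta_1$ be the matrix with $p+2$ columns whose block of rows for $q$ is
$$e^{-\gamma\bar q/2}\,v_qu_q^\top/\|v_q\|^2.$$

For $u\in\mathbb S$, use the parameters $s_g=e^{\gamma y_g(u)}\in[1,\kappa]$. Let $A_1(u)$ be the resulting matrix on these coordinates, and set
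$$Q(u)=e^{\gamma\bar y(u)}\,\Theta_1^\top A_1(u)\Theta_1.$$
The expression $A(S)=\Sigma(I+S\Sigma)^{-1}$ is continuous on pairs of positive semidefinite matrices. As $\zeta\to0$, block $q$ of $A_1(u)$ therefore converges, uniformly in $u$, to
$$\frac{v_qv_q^\top}{1+\sum_gs_ge^{-\gamma q_g}}.$$
Hence $Q(u)$ converges uniformly to
$$Q_0(u)=\sum_{q\in\mathcal Q}h(y(u)-q)\,u_qu_q^\top,\qquad h(z)=\frac{e^{\gamma\bar z}}{1+\sum_ge^{\gamma z_g}}.$$

**The direction $u$ dominates.** Put $z_0=0$, so that $\bar z$ is the mean of $z_0,\dots,z_m$. The largest of these numbers exceeds $\bar z$ by at least $\|z\|_\infty/(m+1)$ and at most $2\|z\|_\infty$. Thus
$$\frac{e^{-2\gamma\|z\|_\infty}}{m+1}\le h(z)\le2^{-(2m+1)\|z\|_\infty}.$$
Some $q$ lies within distance $1$ of $y(u)$, so $\operatorname{tr}Q_0(u)\gtrsim_m1$. For each integer $j\ge1$, at most $(2j+1)^m$ points of $\mathcal Q$ lie within distance $j$ of $y(u)$. So (8) gives
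$$\operatorname{tr}(P_u^\perp Q_0(u))\le\epsilon^2\sum_q2^{-\|y(u)-q\|_\infty}\lesssim_m\epsilon^2.$$
Since $\epsilon$ is small, we can fix $\zeta>0$ such that, for all $u$,
$$u^\top Q(u)u\ge c_m,\qquad\operatorname{tr}(P_u^\perp Q(u))\le C_m\epsilon^2.$$

**The remaining coordinates.** Add $k-1$ independent coordinates of unit variance to group $1$, and set
$$\Theta=\Theta_1\oplus\sqrt{c_m(1+\kappa)}\,I_{k-1}.$$
The member of $\mathcal A_\kappa$ indexed by $u$ is $A_u=A_1(u)\oplus(1+s_1)^{-1}I_{k-1}$.

The space $E_u=\operatorname{span}(u)\oplus\mathbb R^{k-1}$ has dimension $k$. Using a frame for it in (1), and recalling that $\bar y(u)\ge0$, we obtain
$$\mathcal L_{A_u}^*\le C_m\epsilon^2e^{-\gamma\bar y(u)},\qquad\|A_u^{1/2}\Theta x\|^2\ge c_me^{-\gamma\bar y(u)}\quad\text{for every unit }x\in E_u. \tag{9}$$

**Every representation misses a dominant direction.** Split the rows of $B$ into $B_1$ and $B_2$ according to the two sets of coordinates. For $x=(tu,x_2)\in E_u$,
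$$B^\top A_u\Theta x=t\,B_1^\top A_1(u)\Theta_1u+b(u)B_2^\top x_2,$$
where $b(u)>0$ is a scalar. We claim that this vanishes for some $u$ and some nonzero $x\in E_u$.

If $B_2^\top$ has a nontrivial kernel, take $t=0$ and $x_2$ in that kernel. Otherwise, the orthogonal complement of its column space in $\mathbb R^{k+p}$ has dimension $p+1$. The map
$$u\mapsto P^\perp_{B_2^\top}B_1^\top A_1(u)\Theta_1u$$
is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. At this zero, take $t=1$ and choose $x_2$ to cancel the first term. This proves the claim.

Normalize $x$. The vector $A_u^{1/2}\Theta x$ is orthogonal to the columns of $A_u^{1/2}B$, so
$$\mathcal L_{A_u}(B)=\|P^\perp_{A_u^{1/2}B}A_u^{1/2}\Theta\|_F^2\ge\|A_u^{1/2}\Theta x\|^2.$$
The required ratio follows from (9). Since this lower bound is positive for every $B$, we also have $\operatorname{rank}\Theta>k$, and hence $\mathcal L_{A_u}^*>0$. ∎

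### D.3 A Long Loop

We now need a long closed curve on which points that are close in space are not too far apart along the curve. We obtain one by inserting gaps into Moore's closed version of the Hilbert curve.

**Lemma D.2.** Let $m,r\ge2$ and $N=2^{rm}$. There is a continuous $N$-periodic curve $\Gamma:\mathbb R\to[0,2^{r+1}]^m$ such that
$$\operatorname{dist}(t-t',N\mathbb Z)\le3\cdot2^{m\|\Gamma(t)-\Gamma(t')\|_\infty}\qquad\text{for all }t,t'.$$

*Proof.* **A cycle through the grid.** Call a Hamiltonian path or cycle of the grid $\{0,\dots,2^r-1\}^m$ *dyadic* if it visits the points of each dyadic subcube consecutively. We first show, by induction on $r\ge1$, that any two corners differing in one coordinate are joined by a dyadic path. By symmetry, it is enough to treat one such pair.

For $r=1$, use the reflected Gray code $g_0=0,\dots,g_{2^m-1}=e_m$. Its step from $g_{i-1}$ to $g_i$ flips a coordinate $c_i$, where $c_i=1$ for odd $i$ and $c_i\ge2$ for even $i$.

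For $r\ge2$, visit the half-size cubes in Gray code order. Label the corners of each such cube by $h\in\{0,1\}^m$, where entry $c$ of $h$ is $1$ when the corner is next to the central hyperplane orthogonal to $e_c$. Set $h_0=h_{2^m}=0$. For $0<i<2^m$, set $h_i=e_1$ if $i$ is odd and $h_i=e_1+e_{c_i}$ if $i$ is even.

Consecutive labels differ in one coordinate. By induction, we can cross cube $g_i$ from corner $h_i$ to corner $h_{i+1}$ along a dyadic path. Entry $c_{i+1}$ of $h_{i+1}$ is $1$, so the exit corner is a grid neighbor of the next entry corner. This completes the induction. Taking $h_0=h_{2^m}=e_1+e_m$ instead, at the top level, produces a dyadic cycle.

**Inserting gaps.** Let $v_2(b)$ be the exponent of $2$ in $b$. Stretch each coordinate of the grid by
$$\psi(a)=\sum_{b=1}^a(1+v_2(b))\le2a.$$
Let $\Gamma$ visit the stretched vertices of the cycle at integer times, and interpolate linearly.

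Suppose that two stretched vertices are at $\ell_\infty$ distance at most $D$. Crossing a boundary between dyadic intervals of length $2^{\lfloor D\rfloor}$ increases $\psi$ by more than $D$. So the original vertices lie in a common dyadic cube with at most $2^{mD}$ points. Their cyclic distance is therefore at most $2^{mD}$.

Finally, consider arbitrary $t,t'$, and let $D=\|\Gamma(t)-\Gamma(t')\|_\infty$. Each coordinate projection of an edge is either a value of $\psi$ or an interval between consecutive values. The distance between two such sets is attained at endpoints. Hence the edges containing $\Gamma(t)$ and $\Gamma(t')$ have endpoints within distance $D$ of each other. Thus $\operatorname{dist}(t-t',N\mathbb Z)\le2^{mD}+2\le3\cdot2^{mD}$. ∎

### D.4 Deducing Theorem 7

**(a)** The price is always at least $1$, so we may assume that $\kappa$ is large in terms of $m$. Take the largest $r$ with $2^{r+1}\le\ell$. Then $N=2^{rm}\ge(\ell/4)^m$. With $p=0$, define
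$$y\big(\cos(\pi t/N),\sin(\pi t/N)\big)=\Gamma(t).$$
This map is continuous, and it is even because $\Gamma$ is $N$-periodic. Since
$$|\sin(\pi(t-t')/N)|\le\frac\pi N\operatorname{dist}(t-t',N\mathbb Z),$$
condition (8) holds with $\epsilon=3\pi/N$. Lemma D.1 gives a price $\gtrsim_mN^2\gtrsim_m(\log\kappa)^{2m}$, which matches Appendix D.1.

**(b)** By Whitney's embedding theorem, every smooth compact manifold of dimension $j\ge1$ embeds smoothly in $\mathbb R^{2j}$. So there is a smooth embedding $\iota$ of the projective space $\mathbb S/\{\pm1\}$ into $[0,1]^m$. By compactness its inverse is Lipschitz, which gives
$$\|P_u^\perp u'\|\le C_m\|\iota(u)-\iota(u')\|_\infty.$$
Take $y=\ell\iota$. Since $D\le2^{mD}$ for all $D\ge0$, condition (8) holds with $\epsilon=C_m/\ell$. Apply Lemma D.1. ∎

## E Technical Lemmas

**Lemma E.1.** For every frame $U$, every $B\in\mathbb R^{d\times k}$ and every $H\in\mathbb R^{k\times k}$,
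$$\mathcal L_A(B)\le\|A^{1/2}\Theta P_U^\perp\|_F^2+\|A^{1/2}(\Theta U-BH)\|_F^2.$$

*Proof.* Take $W=HU^\top$. Then $\Theta-BW=\Theta P_U^\perp+(\Theta U-BH)U^\top$, and the two terms have orthogonal row spaces. ∎

**Lemma E.2.** Let $U,U'$ be aligned frames, $G=U^\top U'$, $\beta>0$ and $V=U+\beta U'$. For every $x\in\mathbb R^T$:

(i) $\|V^\top x-(I+\beta G)U^\top x\|\le\beta\|P_U^\perp x\|$;

(ii) $\|V^\top x-(G+\beta I)U'^\top x\|\le\|P_{U'}^\perp x\|$;

(iii) $\|(U-U')^\top x\|\le\|P_U^\perp x\|+\|P_{U'}^\perp x\|$.

*Proof.* Since $G$ is symmetric, the vectors in (i) and (ii) equal $\beta U'^\top P_U^\perp x$ and $U^\top P_{U'}^\perp x$, respectively. Subtracting these identities with $\beta=1$ gives
$$(I+G)(U-U')^\top x=U^\top P_{U'}^\perp x-U'^\top P_U^\perp x.$$
Since $G\succeq0$, we have $\|(I+G)^{-1}\|\le1$, and (iii) follows. ∎

**Lemma E.3.** Let $A\succ0$, and let $\nu\ne0$ satisfy $B^\top\nu=0$. Then for all $\theta$ and $w$,
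$$\|A^{1/2}(\theta-Bw)\|^2\ge\frac{(\nu^\top\theta)^2}{\nu^\top A^{-1}\nu},\qquad\text{and hence}\qquad\mathcal L_A(B)\ge\frac{\|\Theta^\top\nu\|^2}{\nu^\top A^{-1}\nu}.$$

*Proof.* Apply the Cauchy–Schwarz inequality to $\nu^\top\theta=\langle A^{-1/2}\nu,A^{1/2}(\theta-Bw)\rangle$. Then sum over the columns of $\Theta$. ∎
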